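\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The exact dimension of the Semi-Definite embedding\\ for unsupervised clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chr\'etien, Dombry and Faivre proposed to embed a data set through the leading eigenvectors of the solution of the Gu\'edon--Vershynin Semi-Definite Program, and left the control of these eigenvectors open. We show that the solution can be of exactly low rank even when the relaxation is not tight, and give a general criterion. For every nonnegative affinity matrix on $n$ points, all solutions have rank at most $k$ once the $(k+1)$-th Laplacian eigenvalue exceeds $\min\{k,11\log 2n\}\,n\gamma$, where $\gamma$ is the multiplier of the mass constraint. It follows that $K$ weakly connected clusters of any shape, possibly overlapping, are embedded in dimension exactly $K$. For spherical Gaussian clusters we find the sharp separation at which this happens; its square is less than half of what exact recovery requires. For data on a manifold patch, the dimension is bounded independently of the sample size, the bandwidth and the ambient dimension. Under a similar spectral condition, the factorized program with $2k$ columns has no spurious local minimum.
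\end{abstract}

\section{Introduction}

\subsection{Motivations}

The cluster matrix of a partition into $K$ groups has rank $K$, and its eigenvectors send each group to a single point of $\R^K$. Chr\'etien, Dombry and Faivre \cite{CDF} built an embedding method on this fact. They estimate the cluster matrix by the solution $\hZ$ of the Semi-Definite Program (SDP) of Gu\'edon and Vershynin \cite{GV}, applied to a matrix of pairwise affinities. The leading eigenvectors of $\hZ$ then serve as coordinates.

Their theorem bounds the $\ell^1$ distance from $\hZ$ to the cluster matrix when the clusters are Gaussian. In their conclusions they ask for control of the eigenspaces, for guarantees when a clustering method is run on the embedding, and for a treatment of other mixtures and of data on manifolds.

Behind these questions is a more basic one: \emph{why should the embedding be low dimensional?} The program has no rank constraint and is not given $K$. All its feasible matrices have the same nuclear norm. The usual way to find the rank of $\hZ$ is to prove that $\hZ$ is exactly the true cluster matrix, and this cannot hold when the clusters overlap or when there are none. We show that the rank is bounded by the low spectrum of the graph Laplacian, in all of these situations.

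\subsection{Recent advances in Semi-Definite clustering}

Most guarantees for clustering by SDP are of two kinds. Approximate recovery results bound a distance to the cluster matrix. The bounds of \cite{GV,CDF} were followed by exponential ones, due to Fei and Chen \cite{FC} and to Giraud and Verzelen \cite{GiV}. Such estimates give no upper bound on the rank. Exact recovery results give rank $K$, but only when every point is classified correctly. For Gaussian clusters of unit variance in fixed dimension, this takes a squared separation of $8\log n$; see Chen and Yang \cite{CY}. For clusters of general shape, Ling and Strohmer \cite{LS} prove exact recovery by a related SDP when the \emph{largest} affinity of a point to the other clusters is small compared with the internal spectral gaps; see also \cite{CY2}. The cluster condition below involves only the \emph{average} of this affinity over each cluster. It is of the type used by Peng, Sun and Zanetti \cite{PSZ} for spectral clustering.

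Less is known about the rank when the relaxation is not tight. The bound of Barvinok \cite{Bar} and Pataki \cite{Pat} provides one solution of rank $O(\sqrt n)$ if the sign constraints are removed, and deteriorates when many of them are active. Bounds independent of $n$ are known for related programs under exact structural assumptions, such as bounded tree-width \cite{GHW} or rank-width \cite{Wu}. For random costs the rank grows with $n$ \cite{Rand}. Fanuel, Aspeel, Delvenne and Suykens \cite{FADS} report low ranks in experiments with a similar kernel embedding. Having few small Laplacian eigenvalues is known to make SDP solutions \emph{approximately} low dimensional, which is exploited in rounding algorithms \cite{BRS,GS}. We know of no earlier result that turns this into a bound on the exact rank.

The closest phenomenon that we know belongs to geometric analysis. Karpukhin and Stern \cite{KS} show that harmonic maps of low index, from a closed manifold of dimension $3$ to $5$ into a large sphere, take their values in a subsphere of bounded dimension; see \cite{Vin} for related work in higher dimensions. These results use regularity theory, which is not available for an arbitrary weighted graph.

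\subsection{The cluster model}

We observe $x_1,\dots,x_n\in\R^d$. When there are clusters, they are denoted by $\cC_1,\dots,\cC_K$, with $2\le K<n$. Their sizes are $n_1,\dots,n_K$, and $m=\min_k n_k$. We write $k_i$ for the cluster of $i$, and $i\sim j$ if $k_i=k_j$. The cluster matrix is $\bar Z=(1_{i\sim j})$, and the sum of its entries is $\lambda_0=\sum_k n_k^2$.

Our first two theorems are deterministic. In their applications to mixtures, the observations are independent and $x_i$ has law $P_{k_i}$. The Gaussian Cluster Model of \cite{CDF} is the case $P_k=\mathcal N(\mu_k,\Sigma_k)$.

\subsection{Our contribution}

The main result is a bound on the rank of $\hZ$ that holds for every nonnegative affinity matrix (Theorem \ref{th:rank}). We use it and its proof in four ways. First, if the clusters are weakly connected and the mass parameter is somewhat larger than $\lambda_0$, the rank is exactly $K$, and we control the embedding both on average and point by point (Theorem \ref{th:clusters}). Second, we locate the sharp threshold for rank $K$ in the spherical Gaussian model (Theorem \ref{th:gauss}). Third, we bound the dimension for manifold data without any clusters (Theorem \ref{th:manifold}). Fourth, we rule out spurious local minima in a factorization whose width does not depend on $n$ (Theorem \ref{th:BM}).

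\subsection{Structure of the paper}

Section \ref{sec:main} states the results on the embedding. Section \ref{sec:proofs} proves those that hold for general affinities, and Section \ref{sec:gauss} those for the Gaussian affinity. Section \ref{sec:comp} concerns computation. Two standard probabilistic facts are recalled in the Appendix.

\section{Main results}\label{sec:main}

\subsection{The Semi-Definite Program and its embedding}

Let $A$ be a symmetric $n\times n$ matrix with nonnegative entries. The main example is $A_{ij}=f(\|x_i-x_j\|)$, in particular with the Gaussian affinity
\begin{equation}\label{eq:aff}
f(h)=e^{-(h/h_0)^2}.
\end{equation}
Let $J=1_n1_n^t$, and let
\[
\cD=\{Z\in\R^{n\times n}:\ Z\succeq0,\ Z\ge0,\ \mathrm{diag}(Z)=1_n\},
\]
where $Z\ge0$ is meant entrywise. For $n<\lambda<n^2$, the program of \cite{GV,CDF} is
\begin{equation}\label{eq:SDP}
\text{maximize }\langle A,Z\rangle\quad\text{subject to}\quad Z\in\cD,\quad\langle J,Z\rangle=\lambda .
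\end{equation}
We denote by $\hZ$ any solution; all statements hold for every solution. Write $\hZ=YY^t$, where the columns of $Y$ are the eigenvectors with nonzero eigenvalue, scaled by the square roots of these eigenvalues. The rows $y_1,\dots,y_n$ of $Y$ are unit vectors. The embedding is $x_i\mapsto y_i$, and its dimension is $\rank\hZ$.

\subsection{The Laplacian and the multiplier}

Let $L$ be the Laplacian of $A$, so that $u^tLu=\frac12\sum_{i,j}A_{ij}(u_i-u_j)^2$. Let $0=\nu_1\le\dots\le\nu_n$ be its eigenvalues, with orthonormal eigenvectors $\phi_1=1_n/\sqrt n,\phi_2,\dots,\phi_n$. The matrices $e^{-tL}$ are the transition matrices of the random walk with jump rates $A_{ij}$. When $\nu_{k+1}>0$, we define a mixing time that ignores the first $k$ modes:
\begin{equation}\label{eq:T}
T_k=\min\Big\{t\ge0:\ \max_i\sum_{j>k}e^{-t\nu_j}\phi_j(i)^2\le\frac1{2n}\Big\}\ \le\ \frac{\log 2n}{\nu_{k+1}} .
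\end{equation}

For $Z\in\cD$ we have $\langle L,Z\rangle=\sum_{i,j}A_{ij}(1-Z_{ij})$. Thus \eqref{eq:SDP} amounts to minimizing $\langle L,Z\rangle$; call the minimum $E(\lambda)$. The function $E$ is convex and nonnegative on $[n,n^2]$, and $E(n^2)=0$, so it is nonincreasing. The \emph{multiplier} $\gamma\ge0$ is minus its right derivative at $\lambda$. By convexity, $\hZ$ also solves
\begin{equation}\label{eq:pen}
\text{minimize }\langle L+\gamma J,Z\rangle\quad\text{subject to}\quad Z\in\cD .
\end{equation}
Comparing $\hZ$ with $J$, and with any $Z'\in\cD$ such that $\langle J,Z'\rangle<\lambda$, gives
\begin{equation}\label{eq:gamma}
\frac{E(\lambda)}{n^2}\le\gamma\le\frac{\langle L,Z'\rangle}{\lambda-\langle J,Z'\rangle}.
\end{equation}
So one test matrix suffices to bound $\gamma$ from above.

\subsection{The dimension of the embedding}

\begin{theorem}\label{th:rank}
Let $A$ be any symmetric nonnegative matrix, and let $1\le k<n$ with $\nu_{k+1}>0$. Then $\rank\hZ\le k$ under either of the following conditions:
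\begin{itemize}
\item[(i)] $\nu_{k+1}>k\,n\gamma$;
\item[(ii)] $11\,n\gamma\,T_k<1$, which holds in particular if $\nu_{k+1}>11\log(2n)\,n\gamma$.
\end{itemize}
Condition (ii) remains sufficient if the constraint $Z\ge0$ is removed from $\cD$, with $\gamma$ the multiplier of the resulting program.
\end{theorem}

The last assertion covers the program solved by the eigenvalue algorithm of \cite[Section 5]{CDF}, whose Lagrangian omits the sign constraints.

\begin{remark}
The threshold is optimal up to the factor $\min\{k,11\log2n\}$. Indeed, for $A=J$ we have $\gamma=1$ and $\nu_2=\dots=\nu_n=n\gamma$, and all feasible matrices are optimal, including those of rank $n$.
\end{remark}

Now fix a partition $\cC_1,\dots,\cC_K$ with $\nu_{K+1}>0$, and put
\[
\rho=\max_k\frac1{n_k}\sum_{i\in\cC_k,\ j\notin\cC_k}A_{ij},\qquad
\eps=\frac{\rho}{\nu_{K+1}},\qquad
v_k=\frac1{n_k}\sum_{i\in\cC_k}y_i .
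\]
The number $\eps$ compares the rate at which the walk leaves a cluster with the rate at which its fast modes relax.

\begin{theorem}\label{th:clusters}
Let $\lambda=\lambda_0+\eta m^2$ with $0<\eta\le1/2$, and assume that
\begin{equation}\label{eq:cond}
\eps\le\frac{\eta\,m^2}{12Kn^2}.
\end{equation}
Then $\hZ$ has rank exactly $K$, and its nonzero eigenvalues are at least $m/8$. Moreover, $\|v_k-v_l\|\ge1$ for $k\ne l$, and
\begin{equation}\label{eq:mean}
\frac1n\sum_{i=1}^n\|y_i-v_{k_i}\|^2\le6\eps .
\end{equation}
Finally, for all $i$, $k$ and $t\ge0$,
\begin{equation}\label{eq:point}
\|y_i-v_k\|^2\le2\,\mathrm{TV}_t(i,k)+2tn\gamma+6\eps n/m ,
\end{equation}
where $\mathrm{TV}_t(i,k)$ is the total variation distance between the law at time $t$ of the walk started at $i$ and the uniform law on $\cC_k$.
\end{theorem}

The theorem applies to mixtures with no parametric structure.

\begin{corollary}\label{cor}
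Fix atomless laws $P_1,\dots,P_K$ on $\R^d$, a measurable affinity $f$ with values in $[0,1]$, and $\eta\in(0,1/2]$. Assume that $m\ge\pi n$ for a constant $\pi>0$. Suppose that, for all $k$ and all $u\in L^2(P_k)$,
\[
\frac12\iint f(\|x-x'\|)\,(u(x)-u(x'))^2\,dP_k(x)\,dP_k(x')\ge g\,\mathrm{Var}_{P_k}(u),
\]
and let $q=\max_{i\nsim j}\mathrm EA_{ij}$. If $12Kq<\eta\pi^3g$, then $\eps\le q/(\pi g)+o(1)$ and Theorem \ref{th:clusters} applies, with probability tending to one as $n\to\infty$.
\end{corollary}

The laws $P_k$ may overlap. Every method then misclassifies a positive fraction of the points, yet the dimension is still exactly $K$.

Gaussian clusters have unbounded tails, and their most isolated points determine when the dimension equals $K$.

\begin{theorem}\label{th:gauss}
Let $P_k=\mathcal N(\mu_k,I_d)$, and use the affinity \eqref{eq:aff} and $\lambda=\lambda_0+\eta m^2$. Keep $d$, $K$, $h_0$ and $\eta\in(0,1/2]$ fixed, and $m/n$ bounded away from zero. Suppose that $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$ satisfies $\Delta^2/\log n\to\beta\in(0,\infty)$, and let
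\[
\beta^*=2\,\frac{h_0^2+4}{h_0^2+2}.
\]
For each $\delta>0$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\beta>\beta^*$, then $\rank\hZ=K$, and $\|y_i-v_{k_i}\|\le\delta$ for all but at most $n^{1-\beta/8+\delta}$ indices $i$.
\item[(ii)] If $\beta<\beta^*$, then $\rank\hZ>K$.
\end{itemize}
\end{theorem}

We always have $2<\beta^*<4$, whereas exact recovery is impossible for $\beta<8$ \cite{CY}. The exponent $\beta/8$ is that of the Bayes rule with known means, which misclassifies $n^{1-\beta/8+o(1)}$ points on average.

The next result concerns data with no cluster structure, such as a Swiss roll.

\begin{theorem}\label{th:manifold}
Let $x_i=\Psi(z_i)$, where the $z_i$ are i.i.d.\ on $[0,1]^s$ with a density between $1/B$ and $B$, and $\Psi:[0,1]^s\to\R^d$ is $B$-bi-Lipschitz. Use the affinity \eqref{eq:aff}, with $nh_0^s/\log n\to\infty$ and $h_0^2\log n\to0$. Fix $\theta\in(0,1)$. With probability tending to one, for all $\lambda\in[\theta n^2,n^2)$,
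\[
\frac{n^2}{\lambda}\le\rank\hZ\le C\,\theta^{-1-s/2}\log^{s/2}(2/\theta),
\]
where $C$ depends only on $s$ and $B$. The dimension $d$ and the map $\Psi$ may vary with $n$.
\end{theorem}

Part (i) of Theorem \ref{th:rank} rests on the quantity
\[
\kappa(Z)=\min\{w^tZw:\ w\ge0,\ 1_n^tw=1\},
\]
the squared distance from the origin to the convex hull of the embedded points. Low rank forces $\kappa$ to be large. At a stationary point, large $\kappa$ in turn forces low rank.

\begin{proposition}\label{prop}
Let $Z\in\cD$.
\begin{itemize}
\item[(a)] We have $\kappa(Z)\ge1/\rank Z$.
\item[(b)] Suppose that $(L+\gamma J-U)Z=0$, where $\gamma\ge0$ and $U$ is symmetric with nonnegative off-diagonal entries. If $\kappa(Z)\,\nu_{k+1}>n\gamma$, then $\rank Z\le k$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}

Write $Z_{ij}=\langle y_i,y_j\rangle$ with unit vectors $y_i\in\R^r$, where $r=\rank Z$. Let $w$ attain $\kappa=\kappa(Z)$. Since $0\le Z_{ij}\le1$,
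\[
\kappa\ge\sum_{i,j}w_iw_jZ_{ij}^2=\Big\|\sum_iw_iy_iy_i^t\Big\|_F^2\ge\frac1r ,
\]
because the last matrix is $r\times r$ and has trace one. This proves (a).

For (b), put $\psi=Zw$. The optimality of $w$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:psi}
0<\kappa\le\psi_i=\Big\langle y_i,\sum_jw_jy_j\Big\rangle\le\sqrt\kappa .
\end{equation}
We use $\psi$ in a ground state transform, a classical device for Schr\"odinger operators; see for instance \cite{KiS}. Let $Q=L-U$. Then $Q\psi=-\gamma(1_n^t\psi)1_n$, and $-Q_{ij}\ge A_{ij}$ for $i\ne j$. Write a vector $u$ as $u_i=\psi_i\varphi_i$. Expanding the square and using \eqref{eq:psi},
\begin{align*}
u^tQu&=-\frac12\sum_{i\ne j}Q_{ij}\psi_i\psi_j(\varphi_i-\varphi_j)^2+\sum_i\psi_i(Q\psi)_i\varphi_i^2\\
&\ge\kappa^2\,\varphi^tL\varphi-n\gamma\kappa\,\|\varphi\|^2 .
\end{align*}
If $\varphi\ne0$ is orthogonal to $\phi_1,\dots,\phi_k$, this is at least $\kappa(\kappa\nu_{k+1}-n\gamma)\|\varphi\|^2>0$. So $Q+\gamma J$ is positive definite on a subspace of codimension $k$, and its kernel has dimension at most $k$. That kernel contains the range of $Z$. \qed

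\subsection{Proof of Theorem \ref{th:rank}}

We prove the bound for every solution of \eqref{eq:pen}, for any $\gamma\ge0$ satisfying (i) or (ii).

\subsubsection{Step 1: optimality conditions}

The matrix $(I+J)/2$ is strictly feasible. By conic duality, every solution $Z$ of \eqref{eq:pen} has a symmetric multiplier $U$ such that
\begin{equation}\label{eq:KKT}
M:=L+\gamma J-U\succeq0,\qquad MZ=0,\qquad U_{ij}\ge0\ \text{ and }\ U_{ij}Z_{ij}=0\quad(i\ne j).
\end{equation}
The equation $(MZ)_{ii}=0$ reads
\begin{equation}\label{eq:diag}
U_{ii}=\sum_jA_{ij}(1-Z_{ij})+\gamma\sum_jZ_{ij}.
\end{equation}
Hence all entries of $U$ are nonnegative. If the constraint $Z\ge0$ is removed, then \eqref{eq:KKT} holds with $U$ diagonal, and \eqref{eq:diag} gives $U_{ii}\ge-n\gamma$.

\subsubsection{Step 2: a continuity argument under condition (i)}

Let $\mathcal S$ be the set of pairs $(t,Z)$ such that $0\le t\le\gamma$ and $Z$ minimizes $\langle L+tJ,\cdot\rangle$ on $\cD$. This set is compact, and $\kappa$ is continuous on it. By (i), the closed subsets
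\[
\mathcal S_1=\{\kappa(Z)\ge1/k\},\qquad\mathcal S_2=\{\kappa(Z)\le n\gamma/\nu_{k+1}\}
\]
are disjoint. If $(t,Z)\in\mathcal S\setminus\mathcal S_2$, then Step 1 and Proposition \ref{prop}(b), applied with $t$ in place of $\gamma$, give $\rank Z\le k$. Proposition \ref{prop}(a) then gives $(t,Z)\in\mathcal S_1$. Thus $\mathcal S=\mathcal S_1\cup\mathcal S_2$.

For each $t$ the minimizers form a nonempty convex set, so they all belong to the same one of the two subsets. The projections of $\mathcal S_1$ and $\mathcal S_2$ are therefore disjoint closed sets covering $[0,\gamma]$. The first is nonempty, since $(0,J)\in\mathcal S_1$. Hence $\mathcal S_2$ is empty, and $\rank Z\le k$ throughout $\mathcal S$.

\subsubsection{Step 3: positive and negative parts of a null vector}

Now assume (ii), and suppose that $\dim\ker M>k$. There is then a nonzero $u\in\ker M$ orthogonal to $\phi_1,\dots,\phi_k$. We study its positive and negative parts $u_+$ and $u_-$, as in nodal arguments for eigenvalue multiplicities \cite{CdV}.

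Put $\tau=T_k$, which is positive because $k<n$, and
\[
P=(I+\tau L)^{-1}=\int_0^\infty e^{-t}e^{-t\tau L}\,dt,\qquad W=I+\tau U .
\]
The matrix $P$ is symmetric and stochastic. Since $\tau n\gamma<1$, Step 1 gives $W\ge0$, with or without the sign constraints. Also,
\[
\tau M=P^{-1}-W+\tau\gamma J .
\]
As $Mu=0$ and $Ju=0$, we have $Wu=P^{-1}u$.

Let $\xi_\pm=Wu_\pm\ge0$. The difference $\xi_+-\xi_-=P^{-1}u$ is nonzero and orthogonal to $\phi_1,\dots,\phi_k$. In particular, $\xi_+$ and $\xi_-$ have the same positive sum. We scale $u$ so that both are probability vectors. Since $P\xi_+-P\xi_-=u$, we can write
\[
P\xi_\pm=u_\pm+w,\qquad w=\min(P\xi_+,P\xi_-)\ge0 .
\]
In particular, $1_n^tu_\pm\le1$.

We test $M\succeq0$ on two vectors. The vector $P\xi_+$ gives
\[
0\le(P\xi_+)^t(Wu_+-WP\xi_+)+\tau\gamma=-(u_++w)^tWw+\tau\gamma\le-u_+^tWw+\tau\gamma .
\]
For the vector $u_+$, note that $Mu_+=Mu_-$. Also $u_+^tP^{-1}u_-=-\tau u_+^tAu_-\le0$, since the supports are disjoint. Hence
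\[
0\le\tau u_+^tMu_+=\tau u_+^tMu_-\le-u_+^tWu_-+\tau\gamma .
\]
Adding the two inequalities yields
\begin{equation}\label{eq:nodal}
\xi_+^tP\xi_-=u_+^tW(u_-+w)\le2\tau\gamma .
\end{equation}

\subsubsection{Step 4: a lower bound from mixing}

For $t\ge\tau$, consider the expansion
\[
\xi_+^te^{-tL}\xi_-=\sum_je^{-t\nu_j}\langle\xi_+,\phi_j\rangle\langle\xi_-,\phi_j\rangle .
\]
The first term equals $1/n$. The terms with $2\le j\le k$ are nonnegative, because their two scalar products coincide. The remaining terms sum to $\xi_+^tR\xi_-$, where $R=\sum_{j>k}e^{-t\nu_j}\phi_j\phi_j^t$. By \eqref{eq:T}, this positive semidefinite matrix has diagonal entries at most $1/(2n)$. All its entries are therefore at least $-1/(2n)$.

It follows that $\xi_+^te^{-tL}\xi_-\ge1/(2n)$ for $t\ge\tau$. This quantity is nonnegative for all $t$, so integration gives $\xi_+^tP\xi_-\ge1/(2en)$. With \eqref{eq:nodal} we obtain $4e\,n\gamma T_k\ge1$, which contradicts (ii) because $4e<11$. Hence $\rank Z\le\dim\ker M\le k$. \qed

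\subsection{Proof of Theorem \ref{th:clusters}}

\subsubsection{Step 1: the rank is at most $K$}

We have $E(\lambda)\le E(\lambda_0)\le\langle L,\bar Z\rangle\le n\rho$. Taking $Z'=\bar Z$ in \eqref{eq:gamma} and using \eqref{eq:cond},
\begin{equation}\label{eq:gcl}
n\gamma\le\frac{n^2\rho}{\eta m^2}\le\frac{\nu_{K+1}}{12K}.
\end{equation}
Theorem \ref{th:rank}(i) gives $\rank\hZ\le K$.

\subsubsection{Step 2: proof of \eqref{eq:mean}}

This step is the usual comparison of subspaces, as in \cite{PSZ}. Let $\Pi$ and $\Phi$ be the orthogonal projections onto the span of the cluster indicators and onto the span of $\phi_1,\dots,\phi_K$. If $u$ is constant on each cluster, then
\[
\nu_{K+1}\|(I-\Phi)u\|^2\le u^tLu\le\sum_{i\nsim j}A_{ij}(u_i^2+u_j^2)\le2\rho\|u\|^2 .
\]
The two projections have the same rank, so $\|\Phi-\Pi\|=\|(I-\Phi)\Pi\|\le\sqrt{2\eps}$. Moreover, $\|(I-\Phi)Y\|_F^2\le E(\lambda)/\nu_{K+1}\le n\eps$ and $\|Y\|_F^2=n$. Therefore
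\[
\sum_i\|y_i-v_{k_i}\|^2=\|(I-\Pi)Y\|_F^2\le(1+\sqrt2)^2n\eps\le6n\eps .
\]

\subsubsection{Step 3: the rank is at least $K$}

Put
\begin{equation}\label{eq:S}
S=\sum_{i\sim j}(1-\hZ_{ij})=\sum_kn_k^2(1-\|v_k\|^2)=\sum_in_{k_i}\|y_i-v_{k_i}\|^2 .
\end{equation}
Step 2 and \eqref{eq:cond} give $S\le6n^2\eps\le\eta m^2/4$. The following lemma then proves the claims on the rank, the eigenvalues and the centres.

\begin{lemma}\label{lem}
Let $\lambda=\lambda_0+\eta m^2$ with $0<\eta\le1/2$, and suppose that $S\le\eta m^2/4$. Then the $K$-th largest eigenvalue of $\hZ$ is at least $m/8$, and $\|v_k-v_l\|\ge1$ for $k\ne l$.
\end{lemma}

\begin{proof}
The mass constraint gives $\sum_{i\nsim j}\hZ_{ij}=S+\eta m^2$. The entries of $\hZ-\bar Z$ lie in $[-1,1]$, so
\[
\|\hZ-\bar Z\|_F^2\le\sum_{i,j}|\hZ_{ij}-\bar Z_{ij}|=2S+\eta m^2\le3m^2/4 .
\]
The nonzero eigenvalues of $\bar Z$ are $n_1,\dots,n_K$. Weyl's inequality gives the first claim, as $1-\sqrt3/2>1/8$. For the second, $\|v_k\|^2\ge1-\eta/4$ by \eqref{eq:S}, and $2n_kn_l\langle v_k,v_l\rangle\le5\eta m^2/4$. Thus $\|v_k-v_l\|^2\ge2-7\eta/4\ge1$.
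\end{proof}

\subsubsection{Step 4: proof of \eqref{eq:point}}

Let $\chi=\hZ1_{\cC_k}/n_k$, so that $\chi_i=\langle y_i,v_k\rangle\in[0,1]$. Since $M\chi=0$ and $U\ge0$,
\begin{equation}\label{eq:super}
L\chi=U\chi-\gamma J\chi\ge-n\gamma\,1_n .
\end{equation}
Hence $\chi-e^{-tL}\chi=\int_0^te^{-t'L}L\chi\,dt'\ge-tn\gamma1_n$. The mean of $\chi$ on $\cC_k$ is $\|v_k\|^2$, so
\[
\chi_i\ge\|v_k\|^2-\mathrm{TV}_t(i,k)-tn\gamma .
\]
To conclude, use $\|y_i-v_k\|^2=1+\|v_k\|^2-2\chi_i$ and $1-\|v_k\|^2\le6\eps n/m$. \qed

\subsection{Proof of Corollary \ref{cor}}

The average affinity between two clusters has variance $O(1/n)$, so $\rho\le(q+o(1))n$ with probability tending to one. Let $L_k$ be the Laplacian of $A$ restricted to $\cC_k$. Deleting edges decreases the Laplacian, so
\begin{equation}\label{eq:delete}
\nu_{K+1}\ge\min_k\nu_2(L_k).
\end{equation}
It remains to show that $\nu_2(L_k)\ge(g-o(1))n_k$.

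Let $D(x)=\int f(\|x-x'\|)\,dP_k(x')$. The hypothesis, applied to indicators of sets of small measure, gives $D\ge g$ almost everywhere. Fix $g'<g$. The kernel
\[
H(x,x')=\frac{f(\|x-x'\|)-g'}{\sqrt{(D(x)-g')(D(x')-g')}}
\]
is bounded. The hypothesis with $g'$ in place of $g$ says that its integral operator on $L^2(P_k)$ is at most the identity. By Theorem \ref{th:KG}, the matrix $(H(x_i,x_j)/n_k)_{i,j\in\cC_k}$ is at most $(1+o(1))I$. On the block $\cC_k$, this means that
\[
\frac{A-g'J}{n_k}\preceq(1+o(1))\,\mathrm{diag}\big(D(x_i)-g'\big).
\]
By Hoeffding's inequality, $n_k^{-1}\sum_{j\in\cC_k}A_{ij}=D(x_i)+o(1)$ uniformly in $i\in\cC_k$, with probability tending to one. Thus $L_k/n_k\succeq g'(I-J/n_k)-o(1)I$, and we let $g'\uparrow g$. \qed

\section{Explicit estimates for the Gaussian affinity}\label{sec:gauss}

In this section $h=h_0$. For a scalar or vector valued function $u$ of the indices, $u_S$ denotes its mean on the set $S$. By Jensen's inequality,
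\begin{equation}\label{eq:link}
\|u_S-u_T\|^2\le\frac{\sum_{i\in S,\,j\in T}A_{ij}\|u_i-u_j\|^2}{|S|\,|T|\,\min_{i\in S,\,j\in T}A_{ij}} .
\end{equation}

\subsection{Proof of Theorem \ref{th:gauss}}

Put
\[
a=\frac2{h^2+2},\qquad b=\frac\beta{h^2+4},
\]
so that $\beta>\beta^*$ if and only if $b>a$. We write $X\lessapprox X'$ for $X\le n^{o(1)}X'$. All estimates below hold with probability tending to one, uniformly in the points and cubes involved.

\subsubsection{Step 1: properties of the sample}

Completing the square shows that, for $j\in\cC_l$ with $j\ne i$ and any Borel set $F$,
\begin{equation}\label{eq:formula}
\mathrm E[A_{ij}1_{x_j\in F}\mid x_i]=(1-a)^{d/2}\,e^{-a\|x_i-\mu_l\|^2/2}\ \mathcal N\big(\mu_l+a(x_i-\mu_l),(1-a)I_d\big)(F).
\end{equation}
Similarly, $\mathrm EA_{ij}\le e^{-\Delta^2/(h^2+4)}$ for $i\nsim j$, as in \cite[Proposition 2]{CDF}. Markov's inequality and \eqref{eq:gamma} give
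\begin{equation}\label{eq:rho}
\rho\lessapprox n^{1-b},\qquad E(\lambda)\lessapprox n^{2-b},\qquad n\gamma\lessapprox n^{1-b}.
\end{equation}
A union bound gives
\begin{equation}\label{eq:max}
\max_i\|x_i-\mu_{k_i}\|^2\le(2+o(1))\log n .
\end{equation}

For $z\in\mathbb Z^d$ with $\|z\|^2\le3\log n$, let $Q_k(z)$ be the set of $i\in\cC_k$ such that $x_i$ lies in the unit cube centred at $\mu_k+z$. Its expected size is $n^{o(1)}N(z)$, where $N(z)=ne^{-\|z\|^2/2}$. By Theorem \ref{th:chernoff}, $|Q_k(z)|\lessapprox N(z)+1$. For any fixed $c<2$ we also have $|Q_k(z)|\gtrapprox N(z)$ when $\|z\|^2\le c\log n$. The set $Q_k(0)$ contains a positive fraction of $\cC_k$.

Such a cube is joined to the central one by $O(\sqrt{\log n})$ adjacent cubes, along which $\|z\|$ decreases. Affinities between adjacent cubes are bounded below. Applying \eqref{eq:link} to each step gives
\begin{equation}\label{eq:chain}
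\|u_{Q_k(z)}-u_{Q_k(0)}\|^2\lessapprox\frac{\mathcal E_k(u)}{N(z)^2}\qquad(\|z\|^2\le c\log n),
\end{equation}
where $\mathcal E_k(u)=\frac12\sum_{i,j\in\cC_k}A_{ij}\|u_i-u_j\|^2$.

\subsubsection{Step 2: the rank above the threshold}

Fix $k$ and translate so that $\mu_k=0$. For $i\in\cC_k$, let $z(i)$ be the lattice point nearest to $ax_i$. By \eqref{eq:max}, $\|z(i)\|^2\le(2a^2+o(1))\log n$, so $N(z(i))\gtrapprox n^{1-a^2}$. Since $a^2/2+(1-a)^2/h^2=a/2$,
\[
|Q_k(z(i))|\min_{j\in Q_k(z(i))}A_{ij}\gtrapprox ne^{-a\|x_i\|^2/2}\gtrapprox n^{1-a}.
\]
Apply \eqref{eq:link} with $S=\{i\}$ and sum over $i$. This gives
\[
\sum_{i\in\cC_k}(u_i-u_{Q_k(z(i))})^2\lessapprox n^{a-1}\mathcal E_k(u).
\]

The points with $z(i)=z$ lie in a bounded number of cubes, at distance at least $\|z\|-O(1)$ from the origin. Their number is thus $\lessapprox N(z)$. Only $n^{o(1)}$ values of $z$ occur, so \eqref{eq:chain} gives
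\[
\sum_{i\in\cC_k}(u_{Q_k(z(i))}-u_{Q_k(0)})^2\lessapprox n^{a^2-1}\mathcal E_k(u).
\]
As $a^2<a$, the last two displays show that $\nu_2(L_k)\gtrapprox n^{1-a}$. By \eqref{eq:delete} and \eqref{eq:rho}, $\eps\lessapprox n^{a-b}$. If $b>a$, Theorem \ref{th:clusters} applies and $\rank\hZ=K$.

\subsubsection{Step 3: the Bayes exponent}

Still assuming $b>a$, fix $k$. Let $u_i=1-\langle y_i,v_k\rangle\in[0,1]$ and $D_i=\sum_{j\ne i}A_{ij}$. Inequality \eqref{eq:super} becomes
\begin{equation}\label{eq:avg}
u_i\le\frac1{D_i}\sum_{j\ne i}A_{ij}u_j+\frac{n\gamma}{D_i}.
\end{equation}
For fixed $0<r<\sqrt\beta/2$, put
\[
B(r)=\{i:\ \|x_i-\mu_k\|\le r\sqrt{\log n}\},\qquad\omega(r)=\max_{i\in B(r)}u_i .
\]

Let $i\in B(r)$. For $l\neq k$, the difference $\|x_i-\mu_l\|^2-\|x_i-\mu_k\|^2$ is at least a positive multiple of $\log n$. In particular, \eqref{eq:max} bounds $\|x_i-\mu_k\|$. Formula \eqref{eq:formula} and Theorem \ref{th:chernoff}, applied conditionally on $x_i$, now give
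\[
D_i\ge c'ne^{-a\|x_i-\mu_k\|^2/2}\gtrapprox n^{1-a}
\]
for a constant $c'>0$. They also show that the indices $j\notin\cC_k$ and the indices $j\notin B(\sqrt a\,r)$ contribute only $o(D_i)$ to $D_i$; here we use $\sqrt a>a$. By \eqref{eq:rho}, $n\gamma/D_i=o(1)$. Inserting these facts in \eqref{eq:avg} gives the two bounds
\[
\omega(r)\le\omega(\sqrt a\,r)+o(1),\qquad
\omega(r)\le\frac{\sum_{j\in\cC_k}u_j}{c'n^{1-ar^2/2}}+o(1).
\]

Now $\sum_{j\in\cC_k}u_j=n_k(1-\|v_k\|^2)\le6n\eps\lessapprox n^{1+a-b}$. The second bound shows that $\omega(r)\to0$ for small $r$. Finitely many applications of the first extend this to every $r<\sqrt\beta/2$.

Finally, $\|y_i-v_k\|^2\le2u_i$, and $\cC_k\setminus B(r)$ has expected size $n^{1-r^2/2+o(1)}$. Taking $r$ close to $\sqrt\beta/2$ and using Markov's inequality proves (i).

\subsubsection{Step 4: the rank below the threshold}

Assume $b<a$, so that $\beta<4$. For any $R>0$, the quantity in \eqref{eq:S} satisfies
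\[
S\le e^{4R^2/h^2}E(\lambda)+2n\,\#\{i:\ \|x_i-\mu_{k_i}\|>R\}.
\]
Letting $R$ grow slowly and using \eqref{eq:rho}, we get $S=o(n^2)$. Lemma \ref{lem} therefore applies, and $\rank\hZ\ge K$. Also $y_{Q_k(0)}=v_k+o(1)$ for each $k$, by \eqref{eq:S}.

We next bound $\gamma$ from below. Let $\|\mu_k-\mu_l\|=\Delta$ and $t=2\Delta/(h^2+4)$. Then $t^2\le\log n$ for large $n$, and
\[
t^2+\frac{(\Delta-2t)^2}{h^2}=\frac{\Delta^2}{h^2+4}.
\]
Let $z$ be the lattice point nearest to $t(\mu_l-\mu_k)/\Delta$. Apply \eqref{eq:chain} to $Q_k(z)$ and to $Q_l(-z)$, and apply \eqref{eq:link} between these two sets. We obtain
\[
1-o(1)\le\|y_{Q_k(0)}-y_{Q_l(0)}\|^2\lessapprox\frac{E(\lambda)}{n^2e^{-t^2-(\Delta-2t)^2/h^2}} .
\]
Thus $E(\lambda)\gtrapprox n^{2-b}$, and $\gamma\gtrapprox n^{-b}$ by \eqref{eq:gamma}.

Suppose that $\rank\hZ=K$. Lemma \ref{lem} gives $\hZ^2\succeq(m/8)\hZ$, so $\sum_j\hZ_{ij}\ge(\hZ^2)_{ii}\ge m/8$ for every $i$. Setting the off-diagonal entries of row and column $i$ to zero keeps $\hZ$ in $\cD$. Optimality in \eqref{eq:pen} therefore implies $\sum_{j\ne i}(A_{ij}-\gamma)\hZ_{ij}\ge0$. Hence, for every $i$,
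\[
D_i\ge\gamma(m/8-1)\gtrapprox n^{1-b}.
\]

On the other hand, take a cluster whose mean has the largest first coordinate. It contains a point $x_i$ whose first coordinate exceeds that of the mean by $(1-o(1))\sqrt{2\log n}$. This point is at least that far from every mean. By \eqref{eq:formula} and Theorem \ref{th:chernoff}, $D_i\lessapprox n^{1-a}$. This is a contradiction since $b<a$, and (ii) follows. \qed

\subsection{Proof of Theorem \ref{th:manifold}}

Uniform weights give $\kappa(\hZ)\le\lambda/n^2$, so the lower bound follows from Proposition \ref{prop}(a). For the upper bound we check condition (ii) of Theorem \ref{th:rank}. Constants depend only on $s$ and $B$. We divide $A$ by $nh^{s+2}$, which does not change the solutions.

Let $r_0\in(h/2,h]$ be a power of $1/2$. By Theorem \ref{th:chernoff}, with probability tending to one, every dyadic cube of side $r\ge r_0$ contains between $cnr^s$ and $Cnr^s$ of the $z_i$. We work on this event.

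\subsubsection{Step 1: the multiplier}

For $\ell\ge h$, the matrix $Z'_{ij}=e^{-\|z_i-z_j\|^2/\ell^2}$ belongs to $\cD$. Summing over cubes of side $r_0$ gives
\[
\langle J,Z'\rangle\le C\ell^sn^2,\qquad
\langle L,Z'\rangle\le\ell^{-2}\sum_{i,j}A_{ij}\|z_i-z_j\|^2\le Cn\ell^{-2}.
\]
Take $\ell$ to be a small multiple of $\theta^{1/s}$, so that $\langle J,Z'\rangle\le\theta n^2/2$. Then \eqref{eq:gamma} gives $n\gamma\le C\theta^{-1-2/s}$ for all $\lambda\ge\theta n^2$.

\subsubsection{Step 2: a local Poincar\'e inequality}

Let $\Pi_r$ be the projection that averages over dyadic cubes of side $r\in[r_0,1]$. We claim that
\begin{equation}\label{eq:poinc}
\|u-\Pi_ru\|^2\le Cr^2\,u^tLu .
\end{equation}
Points in equal or adjacent cubes of side $r_0$ have affinity at least $c/(nh^{s+2})$. So \eqref{eq:link} with $S=\{i\}$ proves the case $r=r_0$. Applied to adjacent cubes $Q,Q'$ of side $r_0$, it also gives
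\[
nh^s\sum_{Q,Q'\text{ adjacent}}(u_Q-u_{Q'})^2\le Ch^2\,u^tLu .
\]
Inside a cube of side $r$, the small cubes form a grid whose Poincar\'e constant is at most $C(r/r_0)^2$. Applying that inequality to the means $u_Q$, and adding the case $r=r_0$, proves \eqref{eq:poinc}. In particular, $\nu_{k+1}\ge c/r^2$ for $k=r^{-s}$.

\subsubsection{Step 3: the mixing time}

We use Nash's method, as in \cite{DSC}. Fix $i$, let $p_t$ be the $i$-th column of $e^{-tL}$, and put
\[
G(t)=\|p_t\|^2=\sum_je^{-2t\nu_j}\phi_j(i)^2 .
\]
Since $p_t$ is a probability vector, $\|\Pi_rp_t\|^2\le C/(nr^s)$. Also $G'=-2p_t^tLp_t$. So \eqref{eq:poinc} gives
\[
G\le\frac{C_1}{nr^s}-C_1r^2G' .
\]
Consequently $G$ decays at rate at least $1/(2C_1r^2)$ as long as it exceeds the level $2C_1/(nr^s)$. As $G(0)=1$, the level for $r_0$ is reached within time $Ch^2\log n$. Passing from the level for $r/2$ to that for $r$ takes time at most $Cr^2$. Hence $G(t_r)\le2C_1/(nr^s)$ for $t_r=C(r^2+h^2\log n)$.

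For $k=r^{-s}$ and $t\ge2t_r$, the sum in \eqref{eq:T} is at most $e^{-(t-2t_r)\nu_{k+1}}G(t_r)$. Therefore
\[
T_k\le C\big(r^2\log(2/r)+h^2\log n\big).
\]
Choose a dyadic $r$ such that $r^2$ is a sufficiently small multiple of $\theta^{1+2/s}/\log(2/\theta)$. By Step 1, $11n\gamma T_k<1$ for large $n$. So $\rank\hZ\le r^{-s}$, which is the stated bound. \qed

\section{Computing the embedding}\label{sec:comp}

\subsection{A factorization of bounded width}

Following Burer and Monteiro \cite{BM}, one may replace \eqref{eq:pen} by the nonconvex problem
\begin{equation}\label{eq:BM}
\text{minimize }\langle L+\gamma J,YY^t\rangle\quad\text{over }Y\in\R^{n\times r}\text{ with }YY^t\in\cD .
\end{equation}
Even without sign constraints, guarantees for generic costs need $r$ of order $\sqrt n$ \cite{BVB,WW}. Smaller widths are known to suffice when the relaxation is tight and well conditioned \cite{Ling}, or has bounded rank-width \cite{Wu}. For a nonnegative factorization of the $K$-means SDP, local convergence is proved in \cite{ZCYZ} in the exact recovery regime. The next theorem keeps all the sign constraints and assumes neither genericity nor tightness.

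\begin{theorem}\label{th:BM}
Let $\gamma\ge0$, $r\ge2k$ and $\nu_{k+1}>r\,n\gamma$. If $Y$ is a local minimizer of \eqref{eq:BM}, then $YY^t$ solves \eqref{eq:pen}.
\end{theorem}

By \eqref{eq:gcl}, the width $r=2K$ works in the setting of Theorem \ref{th:clusters}.

\begin{proof}
Let $Z=YY^t$. Take $w$ and $\psi$ as in \eqref{eq:psi}, and put $v=\sum_jw_jy_j$. The direction $\dot y_i=v-\psi_iy_i$ is tangent to the constraints $\|y_i\|^2=1$, whose gradients are independent. Whenever $Z_{ij}=0$, the derivative of $\langle y_i,y_j\rangle$ in this direction is $\psi_i+\psi_j>0$. This is the Mangasarian--Fromovitz condition \cite{MF}, so Lagrange multipliers exist at $Y$. In other words, $(L+\gamma J-U)Y=0$ for a symmetric $U$ with nonnegative off-diagonal entries.

Proposition \ref{prop}(a) gives $\kappa(Z)\ge1/r$, and part (b) then gives $\rank Z\le k$. After a rotation, $Y=[Y_1\ 0]$ where $Y_1$ has $k$ columns. By the proof of Theorem \ref{th:rank}(i), problem \eqref{eq:pen} has a solution $Z^*=Y^*Y^{*t}$ where $Y^*$ has $k$ columns. The path
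\[
Y(t)=\big[\sqrt{1-t}\,Y_1\quad\sqrt t\,Y^*\quad0\big]
\]
starts at $Y$ and is feasible, since $Y(t)Y(t)^t=(1-t)Z+tZ^*$. The objective is affine in $t$ along it. If $Z$ were not optimal, the objective would decrease strictly, contradicting local minimality.
\end{proof}

\subsection{From the embedding to a clustering}

In the setting of Theorem \ref{th:clusters}, run on the $y_i$ any $K$-means algorithm with approximation factor $\alpha\ge1$. Let $c_i$ be the centre assigned to $i$. By \eqref{eq:mean} and the triangle inequality, $\sum_i\|c_i-v_{k_i}\|^2\le24\alpha\eps n$. So $\|c_i-v_{k_i}\|<1/2$ for all but at most $96\alpha\eps n$ indices.

If $96\alpha\eps n<m$, each of the $K$ disjoint open balls of radius $1/2$ around the $v_k$ contains exactly one centre. At most $96\alpha\eps n$ points are then misclassified.

\subsection{Choosing $\lambda$}

By Theorem \ref{th:clusters}, the dimension equals $K$ on the whole interval
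\[
\lambda_0+12Kn^2\eps<\lambda\le\lambda_0+m^2/2 .
\]
For small $\eps$, approximate knowledge of $\lambda_0$ is thus enough, and the rank reveals $K$.

Taking $\lambda$ above $\lambda_0$ matters. For equal cluster sizes $\lambda_0=n^2/K$, and a feasible matrix of rank $K$ at this value satisfies
\[
\frac{n^2}K\le\sum_{i,j}Z_{ij}^2\le\sum_{i,j}Z_{ij}=\frac{n^2}K .
\]
All its entries are then $0$ or $1$. So at the value $\lambda_0$ analysed in \cite{CDF}, dimension $K$ is possible only if the relaxation is tight.

\section{Conclusions}

The dimension of the embedding of \cite{CDF} is bounded by the number of Laplacian eigenvalues below $n\gamma$ times an explicit factor. Low dimension does not require exact recovery: it persists for overlapping clusters and for data on a manifold. For weakly connected clusters, the first $K$ eigenvectors contain the whole solution.

Three questions remain. We do not know whether the factor $\min\{k,11\log2n\}$ can be replaced by a constant. The exponent of $\theta$ in Theorem \ref{th:manifold} is not determined. Finally, Theorem \ref{th:BM} excludes spurious local minima but gives no running time for a local method.

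\appendix
\section{Two probabilistic facts}

\begin{theorem}[Chernoff bound]\label{th:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$. With probability at least $1-2n^{-3}$,
\[
\tfrac12\,\mathrm EX-5\log n\le X\le2\,\mathrm EX+5\log n .
\]
\end{theorem}

This follows from Markov's inequality and the bounds $\mathrm E\,2^X\le e^{\mathrm EX}$ and $\mathrm E\,e^{-X}\le e^{-\mathrm EX/2}$. The second fact is a consequence of \cite[Theorem 3.1]{KG}.

\begin{theorem}[Koltchinskii and Gin\'e]\label{th:KG}
Let $H$ be a bounded symmetric measurable kernel whose integral operator on $L^2(P)$ has all its eigenvalues at most $1$. Let $x_1,x_2,\dots$ be i.i.d.\ with law $P$. Almost surely, the largest eigenvalue of $(H(x_i,x_j)/N)_{i,j\le N}$ is at most $1+o(1)$ as $N\to\infty$.
\end{theorem}

\end{document}
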